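# Stable Reinforcement Learning for Frequency Control with Unmodeled Dynamics: Exact Slope Limits for Distributed Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed averaging-based integral (DAI) control remains stabilizing when its linear gains are replaced by arbitrary increasing Lipschitz policies, which makes it a safe architecture for reinforcement learning. This guarantee assumes that actuators and sensors respond instantly. We determine how much of it survives when they do not. We consider lossless networks whose buses have stable linear actuator and sensor dynamics and passive primary control, and we allow all topologies, inertias, susceptances, communication gains and cost scalings. Small-signal stability holds on all such networks, for all policies below given slope bounds, if and only if a family of discs has a common point in the closed right half-plane at every frequency. Otherwise, a network with at most nine buses is unstable. For a class of lag-type devices, which includes delays with static damping and the standard reheat turbine with droop, the test becomes $K_i(\tau_i+\beta)^2\le 4d_i\beta$ for a common $\beta>0$. Here $K_i$ is the slope bound, $\tau_i$ the mean lag and $d_i$ the steady-state frequency response. For this class, when buses exchange scaled power commands as in classic DAI, the same inequality gives convergence for all nonlinear policies below the bounds. Convergence holds from an explicit region, and globally under linear power flows. Devices that are safe separately can destabilize each other through communication. A first-order filter removes this effect and attains the best possible local limit $K_i\tau_i\le d_i$.

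**Index Terms**—Absolute stability, frequency control, reinforcement learning, robustness, unmodeled dynamics.

## I. Introduction

A power system corrects an imbalance between supply and demand only as fast as its equipment can respond. Turbines take seconds to follow a command, while inverters, flexible loads and frequency sensors add shorter lags and delays. These dynamics are usually omitted when secondary frequency control is designed, on the grounds that it is slow. That justification is lost once a controller is trained to be fast.

Distributed averaging-based integral (DAI) control [1], [2] restores the frequency and equalizes marginal costs using local measurements and neighbor communication. Jiang, Cui, Zhang and Cortés [3] showed that its linear gain at each bus can be replaced by any strictly increasing Lipschitz policy without losing local asymptotic stability. The policies can then be trained by reinforcement learning (RL), and related designs have followed [4], [5]. The guarantee in [3] is attractive because it needs no knowledge of the network. However, it assumes ideal actuators and sensors, and [3] leaves robustness to unmodeled dynamics open.

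Existing results on that question fall into three groups. The first covers very general plants but requires a sufficiently slow integrator, with a threshold that depends on the system [6]. The second accommodates turbine dynamics by feeding measured or estimated generation or demand into the controller [7]–[9], or treats communication delays through matrix inequalities for the whole network [10], [11]. The third gives bus-level certificates that hold on every network [12]–[14], for linear systems without the averaging layer of DAI. To our knowledge, no necessary and sufficient condition is known for DAI with actuator dynamics, even for linear policies.

This paper supplies one, for lossless networks with constant voltages and passive primary control:

- For arbitrary stable linear actuators and sensors, we characterize the slope bounds under which every network is small-signal stable (Theorem 1). Networks with at most nine buses already decide the question.
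- For DAI that exchanges scaled power commands, we give a large-signal certificate valid for all nonlinear policies below a slope bound and all communication gains (Theorem 2).
- For lag-type devices, the two conditions coincide and have a closed form (Theorem 3). Thus nonlinearity of the policy costs no robustness. This is the property conjectured by Kalman, which fails for general feedback systems [15].
- For the same devices, one first-order filter per bus makes the limit local, and no filter on the averaging term can do better (Corollary 1).

We build on several known ideas. The network energy function is the one used in [3]. Our multiplier belongs to the Zames–Falb class [16], and gain bounds for single nonlinear integral loops appear in [17]. The necessity proof is in the spirit of converse passivity theorems [18]. The added difficulty here is that the destabilizing environment must consist of actual lines, inertias and communication links.

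Section II states the problem. Sections III and IV contain the small-signal and large-signal analyses. Section V derives the exact slope limits, Section VI evaluates them on an example, and Section VII concludes.

## II. Modelling Approach and Problem Statement

Vectors and matrices are bold. We write $\mathrm j=\sqrt{-1}$, $\bar a$ for the complex conjugate, and $\dagger$ for the conjugate transpose. A convolution operator and its transfer function, in the variable $z$, share one symbol.

### A. Power System Model

Consider $n$ buses joined by lossless lines, which form a connected graph with edge set $\mathcal E$. Voltage magnitudes are constant. The angle $\theta_i$ and the frequency deviation $\omega_i$ (in rad/s) obey

$$\dot\theta_i=\omega_i,\qquad m_i\dot\omega_i=-D_i\omega_i-\nabla_iU(\boldsymbol\theta)+p_i+A_iu_i, \tag{1}$$

where

$$U(\boldsymbol\theta):=-\sum_{\{i,j\}\in\mathcal E}b_{ij}\cos(\theta_i-\theta_j),\qquad b_{ij}>0.$$

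Here $m_i\ge0$ is the inertia, which is zero at load buses, $p_i$ is a constant disturbance, and $u_i$ is the power command. The operator $A_i$ is the actuator, and $D_i$ collects damping and primary control. The angles are *secure* if $|\theta_i-\theta_j|<\pi/2$ on every line.

### B. Learned DAI Control

The frequency is measured through a sensor $H_i$, and the controller is

$$\dot s_i=-H_i\omega_i-w_i,\qquad u_i=\varphi_i(s_i),\qquad w_i:=\zeta_i\sum_{j}Q_{ij}\big(g(\zeta_iu_i)-g(\zeta_ju_j)\big). \tag{2}$$

The weights $Q_{ij}=Q_{ji}\ge0$ define a connected communication graph, $\zeta_i>0$, and $g$ is strictly increasing. The function $\varphi_i$ is the learned policy.

**Assumption 1 (Unmodeled dynamics).** *The kernels of $A_i$ and $H_i$ are finite real signed measures on $[0,\infty)$ with total mass one, whose total variation on $(t,\infty)$ decays exponentially in $t$. Moreover, $D_i\omega=\alpha_i\omega+\rho_i*\omega$, where $\alpha_i>0$, $|\rho_i(t)|$ is bounded by a decaying exponential, and $\operatorname{Re}D_i(\mathrm j\nu)>0$ for all real $\nu$.*

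This allows any stable proper rational actuator or sensor with unit DC gain, combined with delays. The model of [3] is the case $A_i=H_i=1$, $D_i=\alpha_i$.

Since $A_i(0)=H_i(0)=1$, the equilibria are those of the ideal model:

$$\boldsymbol\omega^*=\mathbf 0,\qquad \zeta_iu_i^*=y^*:=-\frac{\sum_jp_j}{\sum_j\zeta_j^{-1}},\qquad \nabla U(\boldsymbol\theta^*)=\boldsymbol p+\boldsymbol u^*. \tag{3}$$

We assume throughout that (3) has a secure solution with $u_i^*=\varphi_i(s_i^*)$ for some $s_i^*$.

**Remark 1 (Costs and messages).** The costs in [3] are strictly convex with $\nabla C_i(u)=\nabla C_{\rm o}(\zeta_iu)$, and the controller there uses $g=\nabla C_{\rm o}$. For these costs, (3) is the optimal dispatch for every choice of $g$. The choice $g(y)=y$ is exactly the controller of [3] for quadratic costs. For the other costs, it is a simpler controller with the same equilibrium.

### C. Robustness Problem

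A *device* is a tuple $(A_i,H_i,D_i,K_i)$, where $K_i>0$ is a slope bound. A policy is *admissible* if it is strictly increasing, vanishes at zero, and has Lipschitz constant less than $K_i$.

A *catalog* is a finite set of devices. A *network built from the catalog* has any number of buses, each carrying one of these devices. Its two connected graphs and its parameters $b_{ij}$, $m_i$, $Q_{ij}$ and $\zeta_i$ are arbitrary. We ask for which catalogs all these networks are stable under all admissible policies.

For each device, define

$$d_i:=D_i(0),\qquad \tau_i:=-A_i'(0)-H_i'(0),\qquad R_i(\nu):=\frac{\overline{H_i(\mathrm j\nu)}-A_i(\mathrm j\nu)}{\mathrm j\nu}. \tag{4}$$

Thus $d_i$ is the steady-state frequency response and $\tau_i$ is the total mean lag. The function $R_i$ is bounded, and $R_i(\nu)\to\tau_i$ as $\nu\to0$.

## III. Exact Small-Signal Analysis

Call an equilibrium *regular* if each $\varphi_i$ is continuously differentiable near $s_i^*$ with slope $k_i>0$, and $g$ is continuously differentiable near $y^*$ with $g'(y^*)>0$. Absorb $g'(y^*)$ into the communication Laplacian $\boldsymbol L_Q$, and put

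$$\boldsymbol Z:=\operatorname{diag}(\zeta_i),\quad \boldsymbol L:=\boldsymbol Z\boldsymbol L_Q\boldsymbol Z,\quad \boldsymbol L_B:=\nabla^2U(\boldsymbol\theta^*),\quad \boldsymbol J:=\operatorname{diag}(1/k_i).$$

Let $\boldsymbol M,\boldsymbol A,\boldsymbol H,\boldsymbol D$ be the diagonal matrices of the $m_i,A_i,H_i,D_i$. A mode $e^{zt}$ of the linearized system, with $z\ne0$, is a nonzero solution of

$$\big(z\boldsymbol M+\boldsymbol D(z)+\boldsymbol L_B/z\big)\boldsymbol\omega=\boldsymbol A(z)\boldsymbol u,\qquad (z\boldsymbol J+\boldsymbol L)\boldsymbol u+\boldsymbol H(z)\boldsymbol\omega=\mathbf 0. \tag{5}$$

**Lemma 1 (Network response).** *Under Assumption 1, $\boldsymbol G(z):=(z\boldsymbol M+\boldsymbol D(z)+\boldsymbol L_B/z)^{-1}$ is analytic and bounded on $\operatorname{Re}z\ge0$, and $\boldsymbol G(0)=\mathbf 1\mathbf 1^T/\sum_id_i$.*

*Proof.* See Appendix A. ∎

Hence the modes in the closed right half-plane are zeros of

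$$\Delta(z):=\det\big(z\boldsymbol J+\boldsymbol P(z)\big),\qquad \boldsymbol P:=\boldsymbol L+\boldsymbol H\boldsymbol G\boldsymbol A.$$

The equilibrium is *small-signal stable* if $\Delta$ has no zero with $\operatorname{Re}z\ge0$. It has a *growing mode* if $\Delta$ has a zero with $\operatorname{Re}z>0$.

**Theorem 1 (Exact test).** *For a catalog satisfying Assumption 1, the following are equivalent.*

*(i) On every network built from the catalog, with any admissible policies, every regular secure equilibrium is small-signal stable.*

*(ii) No such network with at most nine buses, $g(y)=y$, $\boldsymbol p=\mathbf 0$ and admissible linear policies has a growing mode at the origin.*

*(iii) For every $\nu>0$ there is $\mu\in\mathbb C$ with $\operatorname{Re}\mu\ge0$ such that every device satisfies*

$$K_i\big|A_i(\mathrm j\nu)-\mu\overline{H_i(\mathrm j\nu)}\big|^2\le4\nu\,\operatorname{Re}D_i(\mathrm j\nu)\,\operatorname{Im}\mu. \tag{6}$$

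Each inequality (6) confines $\mu$ to a possibly empty disc, or to a half-plane if $H_i(\mathrm j\nu)=0$. For ideal devices, $\mu=1$ works for all $K_i$, in agreement with [3].

Necessity rests on two lemmas. The first finds a small group of devices that injects net energy into an oscillation. The second builds a network in which this energy makes the oscillation grow.

**Lemma 2 (Self-exciting group).** *Suppose (iii) fails at $\nu$. Then there are $\ell\le3$ devices, slopes $k_i\in(0,K_i)$, a positive vector $\boldsymbol u^0\in\mathbb R^\ell$, a vector $\boldsymbol\omega\in\mathbb C^\ell$ and a number $\gamma\ge0$ such that, at $z=\mathrm j\nu$,*

$$\operatorname{Re}\,\boldsymbol\omega^\dagger(\boldsymbol A\boldsymbol u^0-\boldsymbol D\boldsymbol\omega)>0,\qquad (\boldsymbol u^0)^T(\boldsymbol H\boldsymbol\omega+\mathrm j\nu\boldsymbol J\boldsymbol u^0)=-\gamma. \tag{7}$$

*Proof.* See Appendix B. ∎

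**Lemma 3 (Three-phase realization).** *If (7) holds, some network with three copies of each of these devices, $g(y)=y$, $\boldsymbol p=\mathbf 0$ and $\varphi_i(s)=k_is$ has a growing mode at the origin.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Clearly (i) implies (ii), and Lemmas 2 and 3 show that (ii) implies (iii). Assume (iii).

We first exclude zeros on the imaginary axis. The kernel of $\boldsymbol L$ is spanned by $\boldsymbol Z^{-1}\mathbf 1$, which is not orthogonal to $\mathbf 1$. Hence $\boldsymbol P(0)\succ0$ and $\Delta(0)\ne0$.

By conjugate symmetry, it remains to consider a solution of (5) at $z=\mathrm j\nu$ with $\nu>0$. Multiply the first equation by $\boldsymbol\omega^\dagger$ and the second by $\bar\mu\boldsymbol u^\dagger$, add, and take real parts:

$$\sum_i\Big[\operatorname{Re}D_i\,|\omega_i|^2-\operatorname{Re}\big(\bar\omega_i(A_i-\mu\bar H_i)u_i\big)+\frac{\nu\operatorname{Im}\mu}{k_i}|u_i|^2\Big]=-\operatorname{Re}\mu\;\boldsymbol u^\dagger\boldsymbol L\boldsymbol u\le0.$$

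By (6), the $i$th bracket is at least $(1-k_i/K_i)\operatorname{Re}D_i\,|\omega_i|^2$. Thus $\boldsymbol\omega=\mathbf 0$. Then $(\mathrm j\nu\boldsymbol J+\boldsymbol L)\boldsymbol u=\mathbf 0$, which forces $\boldsymbol u=\mathbf 0$.

Now replace each $k_i$ by $\varepsilon k_i$, with $\varepsilon\in(0,1]$. There are still no zeros on the axis. Since $\boldsymbol P$ is bounded, all zeros in the right half-plane satisfy $|z|\le c\,\varepsilon$ for a fixed $c$. By the argument principle, their number does not depend on $\varepsilon$. For small $\varepsilon$, the Hermitian part of $\boldsymbol P(z)$ is positive definite on this half-disc. The same is then true of $z\boldsymbol J/\varepsilon+\boldsymbol P(z)$, so the number is zero. ∎

**Remark 2 (Passive primary control).** The condition $\operatorname{Re}D_i>0$ is necessary up to strictness. If $\operatorname{Re}D_i(\mathrm j\nu)<0$ for some $\nu>0$, Step 3 of Appendix C with $Y_i=-D_i$ gives a three-bus network that is unstable without any secondary control.

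## IV. Large-Signal Stability

We now take $g(y)=y$, so that $\boldsymbol w=\boldsymbol L\boldsymbol u$. No differentiability of the policies is needed. To cover a later redesign, we let the averaging term pass through the filter $F_i(z)=(1+\beta_iz)/(1+\beta z)$:

$$\dot s_i=-H_i\omega_i-\xi_i-\beta_i\dot\xi_i,\qquad \beta\dot\xi_i=w_i-\xi_i. \tag{8}$$

Here $\beta>0$ is common, and $\beta_i>0$ is assigned to each device. If all $\beta_i$ equal $\beta$, then (8) is the unfiltered controller (2).

The initial data include bounded measurable histories of $\boldsymbol\omega$ and $\boldsymbol u$. The closed loop is a Volterra system with globally Lipschitz nonlinearities, so its solutions are unique and exist for all time. We measure the history by

$$h_i:=\sup_{t\le0}\big(|\omega_i(t)|+|u_i(t)-u_i^*|\big)+\big|(1-\beta_i/\beta)\xi_i(0)\big|.$$

Writing $\theta^*_{ij}:=|\theta_i^*-\theta_j^*|$, define the network energy and its critical value by

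$$E:=\tfrac12\boldsymbol\omega^T\boldsymbol M\boldsymbol\omega+U(\boldsymbol\theta)-U(\boldsymbol\theta^*)-\nabla U(\boldsymbol\theta^*)^T(\boldsymbol\theta-\boldsymbol\theta^*),$$

$$E_{\rm crit}:=\min_{\{i,j\}\in\mathcal E}b_{ij}\big[\cos\theta_{ij}^*-(\tfrac\pi2-\theta_{ij}^*)\sin\theta_{ij}^*\big]>0.$$

**Theorem 2 (Large-signal stability).** *Let Assumption 1 hold, let $g(y)=y$, and suppose that every device satisfies*

$$K_i\big|R_i(\nu)+\beta_iA_i(\mathrm j\nu)\big|^2\le4\beta_i\operatorname{Re}D_i(\mathrm j\nu)\qquad\forall\nu>0. \tag{9}$$

*Fix $\vartheta\in(0,1)$. There are $c_1,c_2>0$, depending only on the catalog, $\beta$, the $\beta_i$ and $\vartheta$, with the following property. On every network, under (8) with admissible policies whose Lipschitz constants are less than $\vartheta^2K_i$, every solution satisfies, for all $T\ge0$,*

$$E(T)+c_1\int_0^T\|\boldsymbol\omega\|^2dt\le W_0:=E(0)+\sum_i\int_{s_i^*}^{s_i(0)}\big(\varphi_i(s)-u_i^*\big)ds+c_2\sum_ih_i^2. \tag{10}$$

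*If $\boldsymbol\theta(0)$ is secure and $W_0<E_{\rm crit}$, then the angles remain secure, and $\boldsymbol\omega$, $\boldsymbol s$, $\boldsymbol u$ and the angle differences converge to their equilibrium values. The equilibrium is asymptotically stable modulo rotation of all angles. If each line flow $b_{ij}\sin(\theta_i-\theta_j)$ is replaced by $b_{ij}(\theta_i-\theta_j)$, convergence holds from every initial condition.*

Since $R_i$ and $A_i$ are bounded, (9) holds for some $K_i>0$ whatever the unmodeled dynamics are.

The proof filters the controller equation before pairing it with the command. Put

$$\tilde{\boldsymbol u}:=\boldsymbol u-\boldsymbol u^*,\qquad N_i:=\frac1{1+\beta_iz},\qquad N:=\frac1{1+\beta z},\qquad x_i:=N_i\tilde u_i,\qquad \boldsymbol v:=N\tilde{\boldsymbol u},$$

where the filters start from zero at $t=0$. Let $\|\cdot\|_T$ be the norm of $L^2[0,T]$.

**Lemma 4 (Energy estimate).** *Under the hypotheses of Theorem 2, the constants $c_1,c_2$ can be chosen so that, for all $T\ge0$,*

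$$E(T)+\int_0^T\boldsymbol v^T\boldsymbol L\boldsymbol v\,dt+c_1\sum_i\big(\|\omega_i\|_T^2+\|\dot x_i\|_T^2+x_i(T)^2\big)\le W_0. \tag{11}$$

*This holds for both sinusoidal and linear flows.*

*Proof.* See Appendix D. ∎

**Lemma 5 (Convergence).** *Suppose (11) holds, and either the angles remain secure or the flows are linear. Then the solution converges as stated in Theorem 2. Its distance from the equilibrium is uniformly small if the initial data are close enough to the equilibrium.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 2.* Inequality (10) follows from (11). The potential part of $E$ is a sum of one term per line. Each term is nonnegative when the angle difference lies in $[-\pi/2,\pi/2]$, and is at least $E_{\rm crit}$ at both endpoints. At a first time of leaving the secure set, we would therefore have $E\ge E_{\rm crit}>W_0$, contradicting (10). Lemma 5 gives the remaining claims. ∎

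## V. Exact Slope Limits for Reinforcement Learning

### A. Lag-Type Devices

A device satisfying Assumption 1 is of *lag type* if $\tau_i\ge0$ and, for all $\nu>0$,

$$|A_i(\mathrm j\nu)|^2\le\frac{\operatorname{Re}D_i(\mathrm j\nu)}{d_i},\qquad |R_i(\nu)|^2\le\tau_i^2\,\frac{\operatorname{Re}D_i(\mathrm j\nu)}{d_i}. \tag{12}$$

**Lemma 6 (Examples).** *The following devices are of lag type.*

*(a) $D$ is a positive constant, and $A,H$ satisfy Assumption 1 with nonnegative kernels. This covers all cascades and convex combinations of delays, first-order lags and moving averages.*

*(b) $H=1$, $A=\sum_la_l/(1+T_lz)$ with $a_l,T_l\ge0$ and $\sum_la_l=1$, and $D=\alpha+rA$ with $\alpha>0$ and $r\ge0$. This covers the first-order turbine and the reheat turbine of [19], with governor droop gain $r$.*

*Proof.* See Appendix F. ∎

**Theorem 3 (Exact slope limit).** *For a catalog of lag-type devices and the unfiltered controller (2), the following are equivalent.*

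*(i) Every network is small-signal stable in the sense of Theorem 1(i).*

*(ii) With $g(y)=y$, the conclusions of Theorem 2 hold on every network for all admissible nonlinear policies.*

*(iii) There is a single $\beta>0$ such that*

$$K_i(\tau_i+\beta)^2\le4d_i\beta\qquad\text{for every device.} \tag{13}$$

*(iv) With $\chi_i:=\sqrt{d_i/K_i}$, every device satisfies $K_i\tau_i\le d_i$, and every pair satisfies*

$$|\chi_i-\chi_j|\le\sqrt{\chi_i^2-\tau_i}+\sqrt{\chi_j^2-\tau_j}. \tag{14}$$

*Proof.* (iii)⇒(ii). By (12),

$$|R_i+\beta A_i|^2\le(\tau_i+\beta)^2\operatorname{Re}D_i/d_i.$$

Hence (9) holds with $\beta_i=\beta$, and Theorem 2 applies.

(ii)⇒(i). If (i) fails, Theorem 1 gives a network with linear policies and a growing mode at the origin. The real part of this mode has a bounded history and infinite $\int_0^\infty\|\boldsymbol\omega\|^2dt$. Start the nonlinear system from $\varepsilon$ times this history. Then (10) gives $\int_0^T\|\boldsymbol\omega\|^2dt\le c\,\varepsilon^2$ for small $\varepsilon$, with $c$ independent of $T$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$ with $T$ fixed. The same bound then holds for the linear mode for every $T$, a contradiction.

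(i)⇒(iii). Write the number $\mu$ of Theorem 1 as $1+\mathrm j\nu\beta_\nu$ with $\beta_\nu\in\mathbb C$. Then (6) becomes

$$K_i\big|R_i(\nu)+\beta_\nu\overline{H_i(\mathrm j\nu)}\big|^2\le4\operatorname{Re}D_i(\mathrm j\nu)\operatorname{Re}\beta_\nu .$$

Thus $\beta_\nu$ stays bounded as $\nu\to0$. The real part $\beta\ge0$ of any limit point satisfies (13). If $\beta=0$, then all $\tau_i$ vanish, and any sufficiently small $\beta>0$ also satisfies (13).

(iii)⇔(iv). Inequality (13) is equivalent to $(\sqrt\beta-\chi_i)^2\le\chi_i^2-\tau_i$. This confines $\sqrt\beta$ to an interval, which is nonempty exactly when $K_i\tau_i\le d_i$. Finitely many intervals have a common point exactly when they meet pairwise, which is (14). Their right endpoints are positive, so the common point can be taken positive. ∎

The limit depends on each device only through $\tau_i$ and $d_i$. In particular, if $\tau_{\max}>0$ bounds all mean lags, the choice $\beta=\tau_{\max}$ shows that

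$$K_i\,\tau_{\max}\le d_i$$

suffices, with no further knowledge of the lag-type dynamics or of the network.

### B. Making the Limit Local

Condition (14) is a real restriction. A fast device with a steep policy passes its integrated frequency error to its neighbors through the averaging term. This raises the gain of the loop through their slow actuators. The filter in (8) removes the restriction.

**Corollary 1 (Optimal local limit).** *Consider lag-type devices and $g(y)=y$. Let each device choose $\beta_i>0$ with $\tau_i\le\beta_i\le d_i/K_i$, which is possible exactly when $K_i\tau_i\le d_i$. Then the conclusions of Theorem 2 hold for (8), for any common $\beta>0$.*

*Conversely, if a device has $K_i\tau_i>d_i$, some network built from it has a growing mode under admissible linear policies, whatever linear filter is applied to $w_i$.*

*Proof.* We have $K_i(\tau_i+\beta_i)^2\le4K_i\beta_i^2\le4d_i\beta_i$. Together with (12), this gives (9).

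For the converse, take identical buses on any graphs, with $\boldsymbol p=\mathbf 0$, slope $k\in(d/\tau,K)$ and inertia $m=k/\varepsilon^2$. In a synchronous mode, $\boldsymbol w$ and the line flows vanish, so

$$z\big(mz+D(z)\big)+kA(z)H(z)=0.$$

With $z=\varepsilon\lambda$, this reads $k\lambda^2+\varepsilon\lambda D(\varepsilon\lambda)+k(AH)(\varepsilon\lambda)=0$. The implicit function theorem gives a root

$$\lambda=\mathrm j+\varepsilon\,\frac{k\tau-d}{2k}+O(\varepsilon^2),$$

whose real part is positive for small $\varepsilon>0$. ∎

### C. Enforcing the Limit in Training

The policies of [3] are piecewise linear, with slopes parameterized as squares of free variables. Parameterize each slope instead as $\vartheta^2K_i/(1+e^{-a})$, with $a\in\mathbb R$ free. If the $K_i$ satisfy (9), every fixed parameter value then gives a policy covered by Theorem 2. Training remains unconstrained and can still use the ideal model.

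## VI. Numerical Illustrations

We evaluate the formulas for two devices; no simulation is involved. The frequency sensitivities used in [3], 150 and 100 p.u. at 50 Hz, give $d_1=0.477$ and $d_2=0.318$ p.u. per rad/s. Give the first device a turbine lag $\tau_1=2$ s, and the second a total actuation and measurement delay $\tau_2=0.05$ s. Their individual slope limits are $0.239$ and $6.37$ p.u./rad.

| $K_1$ | Values of $\beta$ allowed by device 1 (s) | Largest $K_2$ without filter | Largest $K_2$ with filter |
|---|---|---|---|
| $d_1/\tau_1$ | $\{2\}$ | 0.61 | 6.37 |
| $0.75\,d_1/\tau_1$ | $[2/3,\,6]$ | 1.65 | 6.37 |
| $0.36\,d_1/\tau_1$ | $[2/9,\,18]$ | 3.82 | 6.37 |

For example, take $K_1=0.75\,d_1/\tau_1$ and $K_2=2$. Each device is stable in every network made only of its own kind. Yet Lemmas 2 and 3 produce an unstable mixed network with six buses. With the filter, every mixed network is stable.

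These limits are worst cases over all networks, including their inertias. A particular network may tolerate larger slopes.

## VII. Conclusions

We have characterized the linear unmodeled dynamics under which learned DAI control remains small-signal stable on every lossless network. For lag-type devices and messages that are scaled power commands, the same slope limit guarantees large-signal stability for every nonlinear policy. A first-order filter reduces it to a condition that each bus can check alone.

Three questions remain open. Outside the lag-type class, we do not know whether the exact test (6) is also sufficient for large signals, since Theorem 2 uses the stronger condition (9). For nonlinear message maps $g$, our results are small-signal only. Finally, line losses, voltage dynamics and actuator rate limits are not covered.

## Appendix

### A. Proof of Lemma 1

Since $D_i(\mathrm j\nu)\to\alpha_i$ as $|\nu|\to\infty$, there is $\underline d>0$ with $\operatorname{Re}D_i\ge\underline d$ on the imaginary axis for every device. The bounded harmonic function $\operatorname{Re}D_i$ obeys the same bound in the right half-plane.

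For $\operatorname{Re}z\ge0$ and $z\ne0$, the Hermitian part of $z\boldsymbol M+\boldsymbol D+\boldsymbol L_B/z$ is therefore at least $\underline d\boldsymbol I$. Hence $\|\boldsymbol G(z)\|\le1/\underline d$. As $\boldsymbol G$ is meromorphic near the closed half-plane, this bound also excludes a pole at the origin.

The identity $(z\boldsymbol M+\boldsymbol D)\boldsymbol G+\boldsymbol L_B\boldsymbol G/z=\boldsymbol I$ gives $\boldsymbol L_B\boldsymbol G(0)=\mathbf 0$. Since $\boldsymbol L_B$ is a connected Laplacian, each column of $\boldsymbol G(0)$ is constant. Multiplying the identity by $\mathbf 1^T$ gives $\mathbf 1^T\boldsymbol D(0)\boldsymbol G(0)=\mathbf 1^T$, which determines these constants.

### B. Proof of Lemma 2

Evaluate all transfer functions at $\mathrm j\nu$, and define the concave functions

$$\phi_i(\mu):=\frac{\nu\operatorname{Im}\mu}{k_i}-\frac{|A_i-\mu\bar H_i|^2}{4\operatorname{Re}D_i}.$$

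Some $H_i$ is nonzero, since otherwise a large imaginary $\mu$ would satisfy (6). Hence $\min_i\phi_i\to-\infty$ as $|\mu|\to\infty$, locally uniformly in the $k_i$. Its maximum over $\operatorname{Re}\mu\ge0$ is thus attained and is continuous in the $k_i$.

This maximum is negative at $k_i=K_i$. Fix $k_i<K_i$ for which it is still negative, and let $\mu_0$ be a maximizer. Put

$$\omega_i^0:=\frac{A_i-\mu_0\bar H_i}{2\operatorname{Re}D_i},\qquad q_i:=H_i\omega_i^0+\frac{\mathrm j\nu}{k_i}.$$

Identifying $\mathbb C$ with $\mathbb R^2$, direct calculation gives

$$\nabla\phi_i(\mu_0)=q_i,\qquad \phi_i(\mu_0)=\operatorname{Re}\big(\bar\omega_i^0(D_i\omega_i^0-A_i)\big)+\operatorname{Re}(\bar\mu_0q_i).$$

By the optimality conditions, there are convex weights $\lambda_i$, supported on the devices that attain the minimum, and $\gamma\ge0$ such that

$$\sum_i\lambda_iq_i=-\gamma,\qquad \gamma\operatorname{Re}\mu_0=0.$$

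By Carathéodory's theorem in the plane, we may assume that at most three weights are positive. Keep only those devices. Then

$$\sum_i\lambda_i\operatorname{Re}\big(\bar\omega_i^0(A_i-D_i\omega_i^0)\big)=-\sum_i\lambda_i\phi_i(\mu_0)>0.$$

Taking $u_i^0=\sqrt{\lambda_i}$ and $\omega_i=\sqrt{\lambda_i}\,\omega_i^0$ yields (7).

### C. Proof of Lemma 3

Label the buses $(i,l)$, with $1\le i\le\ell$ and $l\in\mathbb Z_3$. Bus $(i,l)$ carries device $i$ and has $\zeta=1/u_i^0$. With $\eta:=e^{2\pi\mathrm j/3}$, we seek a mode whose values at $(i,l)$ are $\eta^l\omega_i$ and $\eta^lu_i$.

All parameters will be invariant under $l\mapsto l+1$, so it suffices to check (5) at $l=0$. Matrices below are $\ell\times\ell$. Note that a triangle on $(i,0),(i,1),(i,2)$ with weights $b/3$ acts on such signals as multiplication by $b$.

*Step 1: Communication.* Within each layer $l$, join all buses with weight $Q>0$. Join the three copies of device 1 by a triangle with weights $\gamma'/3>0$. This graph is connected, and $\boldsymbol L$ acts as

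$$\hat{\boldsymbol L}:=\boldsymbol Z\big(Q\boldsymbol L_0+\gamma'\boldsymbol e_1\boldsymbol e_1^T\big)\boldsymbol Z,$$

where $\boldsymbol L_0$ is the Laplacian of the complete graph and $\boldsymbol e_1$ is the first unit vector. The second equation of (5) is solved by

$$\boldsymbol u(z):=-(z\boldsymbol J+\hat{\boldsymbol L})^{-1}\boldsymbol H(z)\boldsymbol\omega.$$

Let $Q\to\infty$ and $\gamma'\to\gamma$ at $z=\mathrm j\nu$. Taking imaginary parts in $\boldsymbol u^\dagger(\mathrm j\nu\boldsymbol J+\hat{\boldsymbol L})\boldsymbol u=-\boldsymbol u^\dagger\boldsymbol H\boldsymbol\omega$ shows that $\boldsymbol u$ stays bounded. Hence $\boldsymbol L_0\boldsymbol Z\boldsymbol u\to\mathbf 0$, so every limit point has the form $c\boldsymbol u^0$. Multiplying the equation for $\boldsymbol u$ by $(\boldsymbol u^0)^T$ removes the term in $Q$ and gives

$$c\big(\mathrm j\nu(\boldsymbol u^0)^T\boldsymbol J\boldsymbol u^0+\gamma\big)=-(\boldsymbol u^0)^T\boldsymbol H\boldsymbol\omega.$$

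By (7), $c=1$. We can therefore fix $Q$ and $\gamma'$ so that

$$\boldsymbol\psi(z):=\boldsymbol A(z)\boldsymbol u(z)-\boldsymbol D(z)\boldsymbol\omega\quad\text{satisfies}\quad\operatorname{Re}\,\boldsymbol\omega^\dagger\boldsymbol\psi(\mathrm j\nu)>0.$$

Perturb $\boldsymbol\omega$, and with it $\boldsymbol u(z)$, so that every $\omega_i$ is nonzero and this inequality persists.

*Step 2: Sharing the surplus.* Call $\operatorname{Re}(\bar\omega_i\psi_i(\mathrm j\nu))$ the surplus of device $i$. The surpluses have positive sum.

For $i\ne1$ and $a\in\mathbb Z_3$, consider the three lines from $(1,l)$ to $(i,l+a)$, each with susceptance $b$. Move their contribution in (5) to the side of $\boldsymbol\psi$. This changes the surplus of device 1 by

$$\frac b\nu\operatorname{Im}(\eta^a\bar\omega_1\omega_i),$$

and that of device $i$ by the opposite amount.

The three numbers $\operatorname{Im}(\eta^a\bar\omega_1\omega_i)$ sum to zero and are not all zero, so they take both signs. Any transfer between devices 1 and $i$ is thus possible with $b\ge0$. Use these lines to make all surpluses equal, and hence positive. Also add weak lines from $(1,l)$ to $(i,l)$ for every $i\ne1$, keeping the surpluses positive.

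Let $\hat{\boldsymbol L}_B$ be the action of all these lines, and put

$$Y_i(z):=\big(\boldsymbol\psi(z)-\hat{\boldsymbol L}_B\boldsymbol\omega/z\big)_i\big/\omega_i.$$

Then $\operatorname{Re}Y_i(\mathrm j\nu)>0$ for all $i$.

*Step 3: Tuning to resonance.* Let $z=\varepsilon+\mathrm j\nu$ with $\varepsilon>0$. The positive combinations of $z$ and $1/z$ fill the sector $|\arg Y|<\arg z$, and $\arg z\to\pi/2$ as $\varepsilon\to0$. For small $\varepsilon$, we can therefore write

$$Y_i(z)=m_iz+b_i/z,\qquad m_i,b_i>0.$$

Give the copies of device $i$ inertia $m_i$, and join them by a triangle of lines with susceptances $b_i/3$. The line graph is now connected, and the first equation of (5) holds. At $\boldsymbol p=\mathbf 0$ and $\boldsymbol\theta^*=\mathbf 0$, the weights of $\boldsymbol L_B$ are exactly these susceptances. Thus $z$ is a growing mode.

### D. Proof of Lemma 4

In this proof and the next, operators act on signals restricted to $t\ge0$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,T]$. Constants $c,\epsilon>0$ depend only on the data listed in Theorem 2.

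*Step 1: Error equations.* Put $\boldsymbol f:=\nabla U(\boldsymbol\theta)-\nabla U(\boldsymbol\theta^*)$. By (3),

$$m_i\dot\omega_i+f_i+D_i\omega_i-A_i\tilde u_i=e_i, \tag{15}$$

$$\dot s_i+H_i\omega_i+F_i(\boldsymbol L\tilde{\boldsymbol u})_i=e_i'. \tag{16}$$

The terms $e_i,e_i'$ come from the history and are bounded by $ch_ie^{-\epsilon t}$.

Let $\kappa_i:=\vartheta^2K_i$ and $\sigma_i:=s_i-s_i^*-\tilde u_i/\kappa_i$. The slope bound makes $s_i\mapsto\sigma_i$ an increasing bijection of $\mathbb R$. Hence $\tilde u_i=\Psi_i'(\sigma_i)$ for the convex function

$$\Psi_i(\sigma_i)=\int_{s_i^*}^{s_i}\big(\varphi_i(s)-u_i^*\big)ds-\frac{\tilde u_i^2}{2\kappa_i},$$

whose minimum is $\Psi_i(0)=0$.

Define $\hat\sigma_i$ by $\beta_i\dot{\hat\sigma}_i=\sigma_i-\hat\sigma_i$ and $\hat\sigma_i(0)=\sigma_i(0)$. Then

$$N_i\dot\sigma_i=\dot{\hat\sigma}_i,\qquad N_i\dot u_i=\dot x_i-\tilde u_i(0)e^{-t/\beta_i}/\beta_i,\qquad N_iF_i=N. \tag{17}$$

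Applying $N_i$ to (16) gives

$$\dot{\hat\sigma}_i+\dot x_i/\kappa_i+N_iH_i\omega_i+(\boldsymbol L\boldsymbol v)_i=e_i'',\qquad |e_i''|\le ch_ie^{-\epsilon t}. \tag{18}$$

*Step 2: Device inequality.* We claim that

$$\vartheta\langle\omega_i,D_i\omega_i\rangle-\langle\omega_i,A_i\tilde u_i\rangle+\langle\tilde u_i,N_iH_i\omega_i\rangle+\frac{\langle\tilde u_i,\dot x_i\rangle}{\vartheta K_i}\ge0. \tag{19}$$

Here $\dot x_i=zN_i\tilde u_i$, and all the operators are causal and bounded on $L^2$. We may thus set $\omega_i$ and $\tilde u_i$ to zero after $T$ and apply Parseval's identity.

At frequency $\nu$, we obtain a Hermitian form in the two Fourier transforms. Its diagonal coefficients are $\vartheta\operatorname{Re}D_i$ and $\beta_i\nu^2|N_i|^2/(\vartheta K_i)$. The coefficient of its cross term has modulus

$$|A_i-\overline{N_iH_i}|=|\nu|\,|N_i|\,|R_i+\beta_iA_i|.$$

The form is nonnegative by (9), which proves (19). The same argument gives $\langle\omega_i,D_i\omega_i\rangle\ge\underline d\|\omega_i\|_T^2$.

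*Step 3: Summation.* Multiply (15) by $\omega_i$ and (18) by $\tilde u_i$, sum over $i$, and integrate. We use

$$\sum_i\omega_i(m_i\dot\omega_i+f_i)=\dot E,\qquad \tilde u_i\dot{\hat\sigma}_i\ge\frac d{dt}\Psi_i(\hat\sigma_i),$$

$$\tilde{\boldsymbol u}^T\boldsymbol L\boldsymbol v=\boldsymbol v^T\boldsymbol L\boldsymbol v+\frac\beta2\frac d{dt}\boldsymbol v^T\boldsymbol L\boldsymbol v,\qquad \langle\tilde u_i,\dot x_i\rangle=\tfrac12x_i(T)^2+\beta_i\|\dot x_i\|_T^2.$$

The inequality holds because $(\Psi_i'(\sigma_i)-\Psi_i'(\hat\sigma_i))(\sigma_i-\hat\sigma_i)\ge0$. Subtract (19) and drop the nonnegative terminal values of $\Psi_i$ and $\boldsymbol v^T\boldsymbol L\boldsymbol v$. This yields

$$E(T)+\int_0^T\boldsymbol v^T\boldsymbol L\boldsymbol v\,dt+(1-\vartheta)\sum_i\Big[\underline d\|\omega_i\|_T^2+\frac{\frac12x_i(T)^2+\beta_i\|\dot x_i\|_T^2}{\kappa_i}\Big]$$

$$\le E(0)+\sum_i\Big[\Psi_i(\sigma_i(0))+\langle\omega_i,e_i\rangle+\langle\tilde u_i,e_i''\rangle\Big].$$

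We have $\tilde u_i=x_i+\beta_i\dot x_i$ and $|x_i(t)|\le\sqrt t\,\|\dot x_i\|_T$ for $t\le T$. Hence the last two inner products total at most $ch_i(\|\omega_i\|_T+\|\dot x_i\|_T)$. Young's inequality absorbs these norms into the left side and gives (11).

### E. Proof of Lemma 5

In both cases $E\ge0$. By (11), the angle differences and $\boldsymbol x$ are bounded, and $\boldsymbol\omega$, $\dot{\boldsymbol x}$ and $\boldsymbol L\boldsymbol v$ belong to $L^2[0,\infty)$. Since $\dot v_i=F_i\dot x_i$, also

$$\boldsymbol L\tilde{\boldsymbol u}=\boldsymbol L\boldsymbol v+\beta\boldsymbol L\dot{\boldsymbol v}\in L^2.$$

Then (16) gives $\dot{\boldsymbol s}\in L^2$, and the Lipschitz bound gives $\dot{\boldsymbol u}\in L^2$. A function that lies in $L^2$ together with its derivative tends to zero, so $\boldsymbol L\tilde{\boldsymbol u}\to\mathbf 0$.

Let $r_i(t)$ be the mass that the kernel of $A_i$ puts on $(t,\infty)$. Then

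$$A_i\tilde u_i=\tilde u_i-r_i*\dot u_i-\tilde u_i(0)r_i.$$

The convolution of two $L^2$ functions tends to zero. Applying this to $r_i*\dot u_i$ and $\rho_i*\omega_i$ turns (15) into

$$m_i\dot\omega_i+\alpha_i\omega_i=\tilde u_i-f_i+o(1). \tag{20}$$

Integrate (20) against a translate of a fixed smooth bump of integral one supported in $[T,T+1]$. After integration by parts, the left side tends to zero as $T\to\infty$, because $\omega_i\in L^2$. The derivative of $\tilde u_i-f_i$ is in $L^2$, so the right side equals $\tilde u_i(T)-f_i(T)+o(1)$. Thus $\tilde{\boldsymbol u}-\boldsymbol f\to\mathbf 0$, and (20) then gives $\boldsymbol\omega\to\mathbf 0$.

Since $\mathbf 1^T\boldsymbol f=0$, we get $\mathbf 1^T\tilde{\boldsymbol u}\to0$. Together with $\boldsymbol L\tilde{\boldsymbol u}\to\mathbf 0$, this forces $\tilde{\boldsymbol u}\to\mathbf 0$. Hence $\boldsymbol s\to\boldsymbol s^*$, $\boldsymbol\xi\to\mathbf 0$ and $\boldsymbol f\to\mathbf 0$.

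It follows that $(\boldsymbol\theta-\boldsymbol\theta^*)^T\boldsymbol f\to0$. This quantity is a sum of nonnegative line terms. The flow on each line is strictly increasing over the relevant range, so every angle difference converges to its equilibrium value.

Finally, for small initial data, (11) makes $E$, $\sup_t\|\boldsymbol x\|$ and all the $L^2$ norms above small. By (17), $\sup_t\|\dot{\boldsymbol x}\|$ is small, and hence so is $\sup_t\|\tilde{\boldsymbol u}\|$. Uniform smallness of $\boldsymbol s-\boldsymbol s^*$ and $\boldsymbol\xi$ follows, and (15) gives it for the frequencies at buses with $m_i=0$.

### F. Proof of Lemma 6

(a) The transform $A$ of a probability measure with mean $\tau_A$ satisfies $|A(\mathrm j\nu)|\le1$ and $|1-A(\mathrm j\nu)|\le\nu\tau_A$. The same holds for $H$. Thus $|R|\le\tau_A+\tau_H=\tau$, while $\operatorname{Re}D/d=1$.

(b) Put $X_l:=1/(1+\nu^2T_l^2)$ and $X:=\sum_la_lX_l=\operatorname{Re}A(\mathrm j\nu)\le1$. Then $\operatorname{Re}D=\alpha+rX\ge dX$. The Cauchy–Schwarz inequality gives $|A|^2\le X$ and

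$$|R|^2=\Big|\sum_l\frac{a_lT_l}{1+\mathrm j\nu T_l}\Big|^2\le\tau\sum_la_lT_lX_l\le\tau^2X.$$

The last step is Chebyshev's sum inequality, which applies because $X_l$ decreases as $T_l$ increases.

## References

[1] J. W. Simpson-Porco, F. Dörfler, and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, 2013.

[2] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," in *Proc. American Control Conference*, 2015.

[3] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," arXiv:2205.00411, 2022.

[4] W. Cui, Y. Jiang, B. Zhang, and Y. Shi, "Structured neural-PI control for networked systems: Stability and steady-state optimality guarantees," arXiv:2206.00261, 2022.

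[5] Y. Yu, R. K. Bansal, Y. Jiang, and P. You, "Learning-augmented primal-dual control design for secondary frequency regulation," arXiv:2603.09814, 2026.

[6] J. W. Simpson-Porco, "On stability of distributed-averaging proportional-integral frequency control in power systems," *IEEE Control Systems Letters*, vol. 5, no. 2, pp. 677–682, 2021.

[7] S. Trip and C. De Persis, "Distributed optimal load frequency control with non-passive dynamics," *IEEE Trans. Control of Network Systems*, 2018.

[8] A. Kasis, N. Monshizadeh, E. Devane, and I. Lestas, "Stability and optimality of distributed secondary frequency control schemes in power networks," arXiv:1703.00532, 2017.

[9] A. Kasis, N. Monshizadeh, and I. Lestas, "A distributed scheme for secondary frequency control with stability guarantees and optimal power allocation," arXiv:1806.11449, 2018.

[10] J. Schiffer, F. Dörfler, and E. Fridman, "Robustness of distributed averaging control in power systems: Time delays & dynamic communication topology," *Automatica*, 2017.

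[11] S. Alghamdi, J. Schiffer, and E. Fridman, "Conditions for delay-robust consensus-based frequency control in power systems with second-order turbine-governor dynamics," in *Proc. IEEE Conference on Decision and Control*, 2018.

[12] I. Lestas and G. Vinnicombe, "Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems," *IEEE Trans. Automatic Control*, 2006.

[13] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," *IEEE Trans. Control of Network Systems*, 2019.

[14] D. Saba and D. Groß, "Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics," arXiv:2601.19000, 2026.

[15] N. E. Barabanov, "On the Kalman problem," *Siberian Mathematical Journal*, 1988.

[16] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, 1968.

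[17] T. Fliegner, H. Logemann, and E. P. Ryan, "Low-gain integral control of continuous-time linear systems subject to input and output nonlinearities," *Automatica*, 2003.

[18] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, 2018.

[19] P. M. Anderson and M. Mirheydar, "A low-order system frequency response model," *IEEE Trans. Power Systems*, 1990.
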